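# Existential Rule Languages with Polynomial Skolem Chase: Nonrecursive Negation and Homomorphism Preservation

Claude

*Autonomous unpublished manuscript*

## Abstract

Weakly acyclic existential rules are known to be as expressive as all negation-free existential rules with finite Skolem chase. In this work, we extend this collapse to rules with negation. We consider constant-free rules that may test arbitrary first-order properties of the input database, and may negate any derived relation that does not depend on recursion. Suppose that such a rule set has a Skolem chase of polynomial size on all databases, and that the mapping it defines preserves homomorphisms. We prove that it is then equivalent, up to homomorphic equivalence of outputs, to a weakly acyclic rule set with neither tests nor negation. Nonrecursive rule sets remain nonrecursive. The theorem generalizes the collapse to weak acyclicity for constant-free rules, and the database forms of Rossman's homomorphism preservation theorem and of the Feder–Vardi theorem for Datalog. Furthermore, we show unconditionally that it fails if the chase is only required to be finite, or if a single negated atom may depend on recursion.

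## Introduction

Existential rules are a standard formalism for ontological reasoning and data exchange. Given a database and a set of rules, the chase builds a universal model, inventing nulls as witnesses for existential variables. Conjunctive queries are then answered in that model. If queries use only a designated schema $\mathcal Q$, it suffices to know the $\mathcal Q$-part of the chase up to homomorphic equivalence. Zhang, Zhang, and You (2015) therefore identify an ontology with a function from databases to $\mathcal Q$-instances, its *universal worldview mapping* (UWM), and compare rule languages by the mappings they define.

Much is known about rules whose Skolem chase always terminates. The basic sufficient condition is *weak acyclicity* (WA) (Fagin et al. 2005), which has been relaxed many times; see, e.g., (Krötzsch and Rudolph 2011). Marnette (2009) proved that a Skolem chase that is finite on all databases has bounded term height, and hence polynomial size. Zhang, Zhang, and You (2015) deduced that every such ontology is equivalent to a WA one. They also showed that, on ordered databases, WA rules with negated database atoms express every UWM computable in polynomial time. The standard chase is a different matter, as its terminating rule sets go far beyond WA (Krötzsch, Marx, and Rudolph 2019; Bourgaux et al. 2021).

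A constant-free ontology without negation preserves homomorphisms: every homomorphism between two databases extends to their outputs. This suggests a converse question. If an ontology is written with negation, but its mapping preserves homomorphisms, is the negation needed?

For queries, this is the subject of the preservation theorems of finite model theory. Rossman (2008) proved that a first-order query preserved under homomorphisms is a union of conjunctive queries. Feder and Vardi (2003) proved that, under the same hypothesis, inequalities and negated input atoms can be removed from a Datalog program. The analogous statement fails for least fixed-point logic (Dawar and Kreutzer 2008).

These results do not settle the question for ontologies. They cover neither recursion over first-order tests nor recursive invention of nulls. Where they do apply, they give a separate positive program for each conjunctive query, whereas an equivalent ontology must serve all queries at once. Moreover, first-order tests allow a polynomial chase to have unbounded height, so the known translation to WA is not available.

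In this paper, we prove a preservation theorem for ontologies. All rules are constant-free, and database relations do not occur in rule heads. Our contributions are the following.

1. We allow first-order tests on the database, and negation of relations that do not depend on recursion. Every such ontology that has polynomial Skolem chase and preserves homomorphisms is proved equivalent to a WA ontology without tests or negation (Theorem 5). The translation introduces no recursion into a nonrecursive ontology, and it also yields an interpolation theorem (Theorem 6).

2. For rules whose only negated atoms are database atoms, polynomial Skolem chase is proved equivalent to bounded term height (Proposition 4 and Remark 1). Finite chase does not suffice, which corrects a remark of Zhang, Zhang, and You (2015).

3. Neither restriction in the main theorem can be dropped. It fails for finite instead of polynomial chase, and it fails with one negated atom that depends on recursion (Theorem 9).

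To our knowledge, the main theorem is new even for rules without existential variables. The proof adapts several earlier ideas: Rossman's padding of a structure by free copies of small patterns, Feder and Vardi's annotation of predicates, and the partite construction of Nešetřil and Rödl (1989), iterated as in (Hubička and Nešetřil 2019). In place of Marnette's critical database, we use finite controllability of the guarded fragment (Bárány, Gottlob, and Otto 2014).

After the preliminaries, we define the rule classes, study their boundedness, and then turn to expressiveness. Complete proofs are given in the appendix.

## Preliminaries

**Databases and Mappings.** An *instance* over a finite relational schema is a set of facts whose arguments are constants or nulls. A *database* $D$ is a finite instance without nulls, and $\mathrm{dom}(D)$ is the set of its constants. We write $I|_{\mathcal Q}$ for the $\mathcal Q$-facts of $I$. We write $I\to J$ if some map that fixes all constants sends every fact of $I$ to a fact of $J$. A *conjunctive query* (CQ) is built from relational atoms and equalities by $\wedge$ and $\exists$.

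Fix disjoint schemas $\mathcal D$ and $\mathcal Q$. A *UWM* $\Phi$ assigns to each $\mathcal D$-database $D$ a $\mathcal Q$-instance whose constants lie in $\mathrm{dom}(D)$. We write $\Phi\sqsubseteq\Psi$ if $\Phi(D)\to\Psi(D)$ for all $D$, and $\Phi\approx\Psi$ if also $\Psi\sqsubseteq\Phi$. We say that $\Phi$ *preserves homomorphisms* if every map $h:\mathrm{dom}(D)\to\mathrm{dom}(D')$ with $h(D)\subseteq D'$ extends to nulls so that $h(\Phi(D))\subseteq\Phi(D')$.

**Existential Rules and Skolem Chase.** A *rule* has the form $\varphi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$, where $\varphi$ and $\psi$ are conjunctions of relational atoms and $\varphi$ may be empty. An *ontology* is a triple $O=(\Sigma,\mathcal D,\mathcal Q)$, where $\Sigma$ is a finite set of rules, possibly using auxiliary symbols. Throughout, *rules contain no constants, and no symbol of $\mathcal D$ occurs in a head*.

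Skolemization replaces each $z\in\bar z$ by a term $\mathsf f_z(\bar x)$. The instance $\mathrm{chase}(D,\Sigma)$ is the closure of $D$ under the Skolemized rules, with functional terms regarded as nulls. We put $[\![O]\!](D)=\mathrm{chase}(D,\Sigma)|_{\mathcal Q}$.

An ontology has *finite chase* if $\mathrm{chase}(D,\Sigma)$ is finite for all $D$. It has *polynomial chase* if the size of $\mathrm{chase}(D,\Sigma)$ is bounded by a polynomial in $|\mathrm{dom}(D)|$. Without negation, the two notions coincide (Marnette 2009).

The *dependency graph* has the argument positions of relation symbols as nodes. For each rule and each $x\in\bar x$, edges lead from the body positions of $x$ to its head positions. *Special* edges lead from the same body positions to the positions of $\bar z$. An ontology is *WA* if no cycle contains a special edge. WA ontologies have finite chase.

A symbol $\mathsf S$ *feeds* $\mathsf R$ if some rule has $\mathsf S$ in its body and $\mathsf R$ in its head. The symbol $\mathsf R$ *depends on* $\mathsf S$ if a possibly empty chain of such steps leads from $\mathsf S$ to $\mathsf R$. A symbol on a cycle of such steps is *recursive*. A rule set with no recursive symbol is *nonrecursive*.

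**More Notations.** A *structure* is a finite, possibly empty set together with $\mathcal D$-facts over it. Its elements need not occur in facts. A database $D$ is regarded as a structure on $\mathrm{dom}(D)$. Homomorphisms *between structures* may move all elements. We write $A[S]$ for the substructure induced on $S$.

To apply a UWM to a structure $A$, we apply it to the facts of $A$ and treat the elements as constants. If the UWM preserves homomorphisms, their names are immaterial. We write $I\to_A J$ for a homomorphism that fixes the elements of $A$.

The *height* of a term or atom is its nesting depth of function symbols. A *shape* is a constant-free term or atom in which no variable occurs twice, taken up to renaming. Every term or fact over $A$ can be written uniquely as $t(\bar a)$, where $t$ is a shape and $\bar a$ is a tuple from $A$.

## Polynomial Classes

In this section, we add negation to rules and give a convenient normal form.

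**Definition 1.** An *extended rule* has the form
$$\theta(\bar v)\wedge\varphi\wedge\neg\beta_1\wedge\dots\wedge\neg\beta_m\to\exists\bar z\,\psi .$$
Here the $\beta_i$ are relational atoms, and the *test* $\theta$ is a first-order formula over $\mathcal D$ with equality. The *test variables* $\bar v$ and the quantifiers of $\theta$ range over $\mathrm{dom}(D)$. Every other universal variable must occur in $\varphi$.

Negated atoms count as body atoms in the relation "feeds". An *extended ontology* is an ontology of extended rules in which no cycle of this relation passes through a negated atom. Its chase is obtained by Skolemizing and evaluating stratum by stratum.

**Definition 2.** An extended ontology has *nonrecursive negation* if no negated symbol depends on a recursive symbol. It is *semipositive* if it has no tests and negates only $\mathcal D$-atoms.

The positive part of such an ontology may be arbitrarily recursive. The word "ontology" without "extended" always means that there are no tests and no negated atoms.

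**Example 1.** Let $\mathcal D=\{\mathsf V\}$ and $\mathcal Q=\{\mathsf G\}$, and take the rules
$$\begin{aligned}
\mathsf V(x)&\to\exists uv\ \mathsf G(u,v)\wedge\mathsf G(v,u)\\
\mathsf V(x)\wedge\mathsf V(y)&\to\exists w\ \mathsf F(x,y,w)\\
x\ne y\wedge\mathsf F(x,y,u)\wedge\mathsf F(y,x,v)&\to\mathsf G(u,v).
\end{aligned}$$
On a nonempty database, the output is a nonempty undirected matching on nulls. So the mapping preserves homomorphisms. The test cannot simply be deleted, since that would create a loop. □

**Example 2.** A test can say that a binary relation is a linear order in which $x$ is least, or in which $y$ is the successor of $x$. Call these tests $\mathit{min}(x)$ and $\mathit{succ}(x,y)$. The rules
$$\mathit{min}(x)\to\exists u\,\mathsf{At}(u,x),\qquad \mathit{succ}(x,y)\wedge\mathsf{At}(u,x)\to\exists v\,\mathsf L(u,v)\wedge\mathsf{At}(v,y)$$
derive linearly many facts, but of unbounded height. □

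**Definition 3.** A *program* $P$ is a finite set of constant-free clauses
$$\theta(\bar v)\wedge\alpha_1\wedge\dots\wedge\alpha_m\to\alpha_0 .$$
Here $\theta$ is a test, and the $\alpha_i$ are atoms over symbols outside $\mathcal D$ that may contain function symbols. Every non-test variable occurs in some $\alpha_i$ with $i\geq1$.

For a structure $A$, let $P(A)$ be the least set of facts closed under the clauses. Test variables range over $A$, and the other variables range over terms over $A$. The program is *polynomial* if $|P(A)|$ is bounded by a polynomial in the number of elements of $A$. It *lies between* $\Phi$ and $\Psi$ if, for all structures $A$,
$$\Phi(A)\to_A P(A)|_{\mathcal Q}\to_A\Psi(A).$$

**Proposition 1.** *For every extended ontology $(\Sigma,\mathcal D,\mathcal Q)$ with nonrecursive negation, there is a program $P$ such that $P(A)=\mathrm{chase}(D,\Sigma)\setminus D$ whenever $D$ is the set of facts of $A$. If $\Sigma$ is nonrecursive, so is $P$.*

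## Boundedness

We now show how to recover a bound on term height, despite Example 2.

**Simplifying the Tests.** A formula is *basic* if it is a Boolean combination of CQs. A program is *basic* if all its tests are.

**Proposition 2.** *Let $\Phi$ and $\Psi$ preserve homomorphisms. If a polynomial program lies between them, then so does a basic polynomial program. If the former is nonrecursive, so is the latter.*

The idea is to run the program on a padded input, in which every small pattern that occurs has several fresh copies. An innermost block of quantifiers can then always find its witnesses among finitely many explicitly named terms.

**Types.** Let $s\geq0$, and let $\bar a$ and $\bar b$ be tuples of equal length in structures $A$ and $B$. We write $(A,\bar a)\le_s(B,\bar b)$ if, for every $S\subseteq A$ with $|S|\le s$, some homomorphism $A[S]\to B$ sends $a_i$ to $b_i$ whenever $a_i\in S$. This is a preorder. Its equivalence classes are the *$s$-types*, and $\mathrm{tp}_A(\bar a)$ denotes the class of $(A,\bar a)$. We omit $s$ when it is fixed.

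An injective homomorphism $e:A\to B$ is *$s$-faithful* if every tuple has the same $s$-type as its image. Equivalently:

> (F) for every $S\subseteq B$ with $|S|\le s$, some homomorphism $B[S]\to A$ inverts $e$ on $S\cap e(A)$.

**Proposition 3.** *Let $s\ge1$.*

(a) *There are finitely many types of each length. For each type $\tau$, there is a CQ $\tau^+$ such that $B\models\tau^+(\bar b)$ iff $\tau\le_s\mathrm{tp}_B(\bar b)$. In that case, some $(A,\bar a)$ of type exactly $\tau$ maps homomorphically to $(B,\bar b)$.*

(b) *The type of $\bar a$ determines the equalities among its entries, the types of all tuples formed from its entries, and the truth at $\bar a$ of every CQ with at most $s$ variables.*

(c) *Suppose that $\mathrm{tp}_A(\bar a)=\mathrm{tp}_B(\bar b)$. Form their* amalgam *$C$ from the disjoint union by identifying $\bar a$ with $\bar b$. Then the natural maps $A\to C$ and $B\to C$ are faithful.*

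(d) *Let $P$ be a basic program whose CQs have at most $s$ variables. If $e:A\to B$ is faithful, then $e(P(A))\subseteq P(B)$.*

If $\tau$ is a type for the variable tuple $\bar x$, and $\bar y$ is formed from variables of $\bar x$, we write $\tau|\bar y$ for the type given by (b). The restriction of $\tau$ to the empty tuple is its *global type*.

**Critical Structures.** No single database maximizes the chase of a basic program. For polynomial programs, however, one finite structure for each global type exhibits all derivable shapes.

**Proposition 4.** *For every basic polynomial program $P$, there is a number $H$ such that, for all structures $A$, every fact of $P(A)$ has height at most $H$.*

*Remark* 1. For a semipositive ontology, the program constructed in Proposition 1 is already basic. Hence a semipositive ontology has polynomial chase if and only if its chase has bounded height.

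## Expressiveness

**From Polynomial Classes to the WA Class.** We can now state the main result.

**Theorem 5.** *Let $O$ be a constant-free extended ontology with nonrecursive negation and polynomial chase. The following are equivalent:*

1. *$[\![O]\!]$ preserves homomorphisms;*
2. *$[\![O]\!]\approx[\![O^+]\!]$ for some constant-free WA ontology $O^+$ without tests or negation.*

*If $O$ is nonrecursive, then $O^+$ can be chosen nonrecursive.*

Statement 2 implies Statement 1, because a map on constants extends to Skolem terms and preserves negation-free derivations. The other direction is the case $\Phi=\Psi=[\![O]\!]$ of the following theorem.

**Theorem 6.** *Let $O$ be a constant-free extended ontology with nonrecursive negation and polynomial chase. Suppose that $\Phi\sqsubseteq[\![O]\!]\sqsubseteq\Psi$, where $\Phi$ and $\Psi$ preserve homomorphisms and every $\Psi(D)$ is finite. Then $\Phi\sqsubseteq[\![O^+]\!]\sqsubseteq\Psi$ for some constant-free WA ontology $O^+$ without tests or negation. If $O$ is nonrecursive, so is $O^+$.*

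We prove this by a translation. Each derived fact is labelled with a type, and tests are evaluated on the label. Only the positive part of the label is checked in the database. A labelled fact thus describes a computation on some structure that maps to the database. The difficulty is to reconcile the nulls of these different computations.

Let us define the translation. By Propositions 1 and 2, a basic polynomial program $P$ lies between $\Phi$ and $\Psi$. Fix $s\ge1$ bounding the number of variables in its CQs, and take $H$ from Proposition 4.

Replace the non-test variables of each clause, in all possible ways, by shapes of height at most $H$ over fresh test variables. This does not change $P(A)$. Every clause now has the form
$$\theta(\bar x)\wedge\alpha_1(\bar x_1)\wedge\dots\wedge\alpha_m(\bar x_m)\to\alpha_0(\bar x_0),\tag{$*$}$$
where the $\alpha_i$ are shapes and the $\bar x_i$ are formed from variables of $\bar x$. Similar flattenings are used in (Krötzsch and Rudolph 2011; Zhang, Zhang, and You 2015).

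An *order pattern* for a type $\tau$ is a total preorder on its positions whose ties are exactly the equalities of $\tau$. Order patterns restrict to subtuples as types do. We introduce a relation symbol $[\alpha,\tau]$ for each atom shape $\alpha$ in $P$ and each type $\tau$ of matching length. The ontology $O^+$ has four groups of rules.

(R1) For each $\mathsf R\in\mathcal D$ and each position $i$:
$$\mathsf R(x_1,\dots,x_n)\to\mathsf{Dom}(x_i).$$

(R2) For each clause $(*)$ and each type $\tau$ for $\bar x$ that satisfies $\theta$:
$$\tau^+(\bar x)\wedge\bigwedge_{i=1}^m[\alpha_i,\tau|\bar x_i](\bar x_i)\to[\alpha_0,\tau|\bar x_0](\bar x_0).$$
The bound variables of $\tau^+$ become body variables, and its equalities are removed by identifying variables. A $\mathsf{Dom}$-atom is added for every variable.

(R3) For each non-variable argument $t(v_1,\dots,v_n)$ of a $\mathcal Q$-atom shape in $P$, each type $\sigma$ of length $n$, and each order pattern $o$ for $\sigma$:
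$$\mathsf{Dom}(v_1)\wedge\dots\wedge\mathsf{Dom}(v_n)\to\exists y\ \mathsf N_{t,\sigma,o}(\bar v,y).$$
We write $\langle t,\sigma,o,\bar a\rangle$ for the null created at $\bar a$.

(R4) For each shape $\alpha(\bar v)=\mathsf R(t_1(\bar v_1),\dots,t_n(\bar v_n))$ in $P$ with $\mathsf R\in\mathcal Q$, each type $\tau$ for $\bar v$, and each order pattern $o$ for $\tau$:
$$[\alpha,\tau](\bar v)\wedge\bigwedge_i\mathsf N_{t_i,\,\tau|\bar v_i,\,o|\bar v_i}(\bar v_i,y_i)\to\mathsf R(y_1,\dots,y_n).$$
If $t_i$ is a variable, then $y_i$ is that variable and the $i$-th $\mathsf N$-atom is omitted.

Every special edge ends in the last position of an $\mathsf N$-symbol. From there, edges lead only to $\mathcal Q$-positions, which occur in no body. So $O^+$ is WA. It is nonrecursive if $P$ is.

**Example 3.** The order patterns are needed already when (R1)–(R4) are applied to Example 1. Let $\sigma$ be the type of two distinct $\mathsf V$-elements. Its positive part $\sigma^+$ also holds at $(a,a)$. With type labels alone, the translation would produce a loop at $\langle\mathsf f_w,\sigma,(a,a)\rangle$. With order patterns, it produces an edge between two different nulls, labelled $<$ and $>$. □

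Order patterns turn out to be the only additional information required. This follows from the next proposition, which we use to make a homomorphism canonical in the sense of Bodirsky and Pinsker (2011). The order on $B$ is not part of the schema.

**Proposition 7.** *Let $B$ be a structure with a linear order, let $\pi:B\to D$ be a homomorphism, and let $k,c\ge1$ and $s\ge0$. There are a structure $C$ and a homomorphism $\rho:C\to D$ with the following property.*

*For every $c$-colouring of the tuples of length at most $k$ in $C$, there is an $s$-faithful $e:B\to C$ with $\rho\circ e=\pi$ such that, for increasing tuples $\bar b$ of length at most $k$, the colour of $e(\bar b)$ depends only on $\pi(\bar b)$ and the $s$-type of $\bar b$.*

Theorem 5 also has a consequence for ordinary queries.

**Corollary 8.** *Let $O$ be a constant-free extended ontology with nonrecursive negation and no existential variables. If $[\![O]\!]$ preserves homomorphisms, then it is defined by a Datalog program. If $O$ is also nonrecursive, then each output relation is defined by a union of CQs.*

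*Proof.* The chase is polynomial, so Theorem 5 applies. Homomorphically equivalent instances have the same null-free facts. It therefore suffices to delete from $O^+$ all rules that mention an $\mathsf N$-symbol. A nonrecursive Datalog program unfolds into unions of CQs. □

*Remark* 2. For a single rule $\theta(\bar x)\to\mathsf{Ans}(\bar x)$, Corollary 8 is Rossman's theorem for databases. For quantifier-free tests, it is the theorem of Feder and Vardi. Without tests and negation, Theorem 5 is the constant-free case of Theorem 8 of Zhang, Zhang, and You (2015). None of these three theorems is assumed in our proof.

**Limits of the Collapse.** Both restrictions in Theorem 5 are needed, even for Boolean queries.

**Theorem 9.** *There are constant-free extended ontologies $O_1$ and $O_2$, with $\mathcal Q=\{\mathsf{Goal}\}$, that preserve homomorphisms but are not equivalent to any negation-free ontology with finite chase. Moreover:*

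(a) *$O_1$ is semipositive and has finite chase;*

(b) *$O_2$ has polynomial chase, no existential variables, no tests, and one negated atom, which depends on recursion.*

The ontology $O_1$ has $\mathcal D=\{\mathsf V,\mathsf E,\mathsf{Min},\mathsf{Succ},\mathsf{Max}\}$. It enumerates cliques by the following rules:
$$\begin{aligned}
\mathsf{Min}(p)&\to\exists u\ \mathsf{Root}(u)\wedge\mathsf{At}(u,p)\\
\mathsf{Root}(u)\wedge\mathsf V(x)&\to\mathsf{Cand}(u,x)\\
\mathsf{At}(u,p)\wedge\mathsf{Succ}(p,p')\wedge\mathsf{Cand}(u,x)\wedge\neg\mathsf E(x,x)&\to\exists v\ \mathsf{Ext}(u,x,v)\wedge\mathsf{At}(v,p')\\
\mathsf{Ext}(u,x,v)\wedge\mathsf{Cand}(u,y)\wedge\mathsf E(x,y)&\to\mathsf{Cand}(v,y)\\
\mathsf{At}(u,p)\wedge\mathsf{Max}(p)&\to\mathsf{Goal}\\
\mathsf E(x,x)&\to\mathsf{Goal}.
\end{aligned}$$
The ontology $O_2$ uses recursion to extract a binary word from the database, and negation to read its zeros. Both separations use monotone circuit lower bounds, following Afrati, Cosmadakis, and Yannakakis (1995) and Rudolph and Thomazo (2016).

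*Remark* 3. Remark 4 of Zhang, Zhang, and You (2015) states that semipositive ontologies with finite chase are computable in polynomial time. The rules above refute this.

Take $\mathcal Q=\{\mathsf{Root},\mathsf{Ext}\}$ and the complete loop-free graph on an ordered domain of size $n\geq2$. The output is a tree with $n!$ leaves, in which every null is determined by the constants on its path from the root. Every endomorphism that fixes constants is therefore the identity. So every homomorphically equivalent instance has at least $n!$ nulls. Their capture theorem for semipositive WA rules is not affected.

## Concluding Remarks

We have shown that, for constant-free rules with polynomial Skolem chase, first-order tests and nonrecursive negation define no homomorphism-preserving mapping beyond those of WA rules. The hypotheses concern all databases, including unordered ones. This is why the result is compatible with the power of negation on ordered inputs.

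We have not tried to minimize the size of the translation, and it would be useful to know how much succinctness negation provides. Another question is whether a similar theorem holds for disjunctive rules, whose outputs are sets of instances.

## References

Afrati, F.; Cosmadakis, S.; and Yannakakis, M. 1995. On Datalog vs. polynomial time. *J. Comput. Syst. Sci.* 51(2).

Bárány, V.; Gottlob, G.; and Otto, M. 2014. Querying the guarded fragment. *Log. Methods Comput. Sci.* 10(2).

Bodirsky, M., and Pinsker, M. 2011. Reducts of Ramsey structures. *Contemp. Math.* 558.

Bourgaux, C.; Carral, D.; Krötzsch, M.; Rudolph, S.; and Thomazo, M. 2021. Capturing homomorphism-closed decidable queries with existential rules. In *KR*.

Dantsin, E.; Eiter, T.; Gottlob, G.; and Voronkov, A. 2001. Complexity and expressive power of logic programming. *ACM Comput. Surv.* 33(3).

Dawar, A., and Kreutzer, S. 2008. On Datalog vs. LFP. In *ICALP*.

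Fagin, R.; Kolaitis, P.; Miller, R.; and Popa, L. 2005. Data exchange: Semantics and query answering. *Theor. Comput. Sci.* 336(1).

Feder, T., and Vardi, M. 2003. Homomorphism closed vs. existential positive. In *LICS*.

Hales, A., and Jewett, R. 1963. Regularity and positional games. *Trans. Amer. Math. Soc.* 106.

Hubička, J., and Nešetřil, J. 2019. All those Ramsey classes. *Adv. Math.* 356.

Krötzsch, M.; Marx, M.; and Rudolph, S. 2019. The power of the terminating chase. In *ICDT*.

Krötzsch, M., and Rudolph, S. 2011. Extending decidable existential rules by joining acyclicity and guardedness. In *IJCAI*.

Marnette, B. 2009. Generalized schema-mappings: From termination to tractability. In *PODS*.

Nešetřil, J., and Rödl, V. 1989. The partite construction and Ramsey set systems. *Discrete Math.* 75.

Razborov, A. 1985a. Lower bounds on the monotone complexity of some Boolean functions. *Dokl. Akad. Nauk SSSR* 281.

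Razborov, A. 1985b. Lower bounds on monotone complexity of the logical permanent. *Mat. Zametki* 37.

Rossman, B. 2008. Homomorphism preservation theorems. *J. ACM* 55(3).

Rudolph, S., and Thomazo, M. 2016. Expressivity of Datalog variants: Completing the picture. In *IJCAI*.

Zhang, H.; Zhang, Y.; and You, J.-H. 2015. Existential rule languages with finite chase: Complexity and expressiveness. In *AAAI*. arXiv:1411.5220.

# Appendix: Detailed Proofs

## Proof of Proposition 1

Skolemize the rules and split their heads into single atoms. Call a symbol *plain* if it depends on no recursive symbol. A clause with a plain head has only plain symbols in its body, and "feeds" is acyclic on plain symbols. Induction along this relation gives a number $H$ bounding the height of all plain facts in all chases.

A second induction gives, for each plain atom shape $\alpha$, a first-order formula $\theta_\alpha$ with
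$$D\models\theta_\alpha(\bar a)\iff\alpha(\bar a)\in\mathrm{chase}(D,\Sigma).$$
For a $\mathcal D$-symbol, take $\alpha$ itself, or false if $\alpha$ contains a function symbol. For another plain symbol, replace the non-test variables of its clauses by shapes of height at most $H$ in all ways. Keep the clauses whose head has shape $\alpha$, and replace their body atoms by the formulas already obtained. Then $\theta_\alpha(\bar a)$ says that, for one of these clauses, some assignment satisfies the body and produces the head $\alpha(\bar a)$.

Now consider any clause. Move its positive $\mathcal D$-atoms into the test, making their variables test variables. For each non-test variable $y$ in a negated atom, split the clause into cases, replacing $y$ throughout by one of the following:

- a shape of height at most $H$, over fresh test variables;
- a shape of height $H+1$, over fresh non-test variables.

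These finitely many cases cover all terms. A negated atom that contains a shape of the second kind is true, and we delete it. Any other negated atom has the form $\neg\alpha(\bar v)$ with test variables $\bar v$, and we move it into the test as $\neg\theta_\alpha(\bar v)$.

Finally, restrict all test variables and quantifiers to elements that occur in some fact. This condition is a disjunction of CQs. The resulting program is as required, and no dependency between symbols has been added. □

## Proof of Proposition 2

Basic formulas have *rank* $0$. A formula has rank $r+1$ if it is a Boolean combination of formulas $\exists\bar y\,\beta$, where $\beta$ has rank $r$ and $\bar y$ may be empty. Every test is equivalent to a formula of some rank. It suffices to lower the rank of the tests of a program $P$ from $r+1$ to $r$ while keeping the other properties.

First normalize the innermost subformulas of rank $1$. Use disjunctive normal form, pull out the quantifiers of positive CQs, and eliminate equalities involving these quantified variables. Each such subformula becomes a Boolean combination of equalities and formulas
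$$\chi(\bar x)=\exists\bar y\,\big(\gamma\wedge\neg\delta_1\wedge\dots\wedge\neg\delta_l\big),\tag{1}$$
where $\gamma$ is a conjunction of relational atoms and the $\delta_i$ are CQs. Let $n$ bound $|\bar x|+|\bar y|$ in all these formulas.

**Padding.** A *gadget* is a conjunction $g(\bar u,\bar w)$ of relational atoms with $|\bar u|+|\bar w|\le n$ and $\bar w$ nonempty. Its variables need not all occur in atoms. There are finitely many gadgets up to renaming.

Given $A$, construct $\hat A$ as follows. For each gadget $g$, each $\bar a$ with $A\models\exists\bar w\,g(\bar a,\bar w)$, and each $i\in\{0,\dots,n\}$, add a *block* of new elements
$$\mathsf f_{g,i,1}(\bar a),\ \dots,\ \mathsf f_{g,i,|\bar w|}(\bar a).$$
The function symbols are fresh. Add the atoms of $g$, with $\bar a$ for $\bar u$ and these elements for $\bar w$. We call $\bar a$ the *anchors* of the block.

The size of $\hat A$ is polynomial in that of $A$. Sending each block to witnesses in $A$ gives a homomorphism $\hat A\to A$ that fixes $A$.

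A *padding shape* is a variable or a term $\mathsf f_{g,i,j}(\bar u)$. For each padding shape $t$, the condition $t(\bar a)\in\hat A$ is a CQ over $A$. For a tuple $\bar t$ of padding shapes with disjoint variables, we write $\bar t(\bar a)$ for the corresponding tuple of terms.

**Claim 1.** *Let $\chi$ be as in (1). If $\hat A\models\chi(\bar t(\bar a))$, then $\bar y$ has witnesses of the form $t'(\bar a')$, where $t'$ is a padding shape and $\bar a'$ is formed from entries of $\bar a$.*

*Proof.* Let $\mu$ be a satisfying assignment with $\mu(\bar x)=\bar t(\bar a)$. Let $X$ consist of the entries of $\bar a$ and of the at most $n$ blocks that meet $\bar t(\bar a)$. Every element of $X$ has the required form, and $X$ contains the anchors of its blocks.

Let $\bar w$ list the variables that $\mu$ sends outside $X$, and assume that there are some. Let $g(\bar u,\bar w)$ consist of the atoms of $\gamma$ that contain a variable of $\bar w$, where $\bar u$ lists their other variables.

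A fact that contains a new element lies within the block of that element and its anchors. Hence $\mu(\bar u)$ contains no new element, and so consists of entries of $\bar a$. The homomorphism $\hat A\to A$ shows that $A\models\exists\bar w\,g(\mu(\bar u),\bar w)$.

There are therefore $n+1$ blocks for $g$ and $\mu(\bar u)$. Choose one that is disjoint from $X$. Let $\mu'$ send $\bar w$ to this block and agree with $\mu$ elsewhere. Then $\mu'$ satisfies $\gamma$.

Let $e$ send $\mu'(\bar w)$ to $\mu(\bar w)$ and fix all other elements. The only facts that meet the chosen block are its copies of the atoms of $g$, so $e$ is an endomorphism of $\hat A$. Moreover, $e\circ\mu'=\mu$. If $\mu'$ satisfied some $\delta_i$, then so would $\mu$. Thus $\mu'$ provides the witnesses. □

**Translating tests.** A *translation* of $\theta$ at $\bar t$ is a formula $\theta_{\bar t}$ such that, whenever $\bar t(\bar a)$ lies in $\hat A$,
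$$A\models\theta_{\bar t}(\bar a)\iff\hat A\models\theta(\bar t(\bar a)).$$
An equality translates to a conjunction of equalities, or to false. A relational atom at variable shapes translates to itself. At other shapes, it translates to a disjunction of conjunctions of equalities, which says that it copies an atom of the relevant gadget.

Boolean connectives are kept. A block $\exists\bar y$ becomes a finite disjunction, over padding shapes for $\bar y$, of existential blocks restricted by the membership CQs. In particular, CQs translate to disjunctions of CQs, and basic formulas translate to basic formulas.

For a formula (1), Claim 1 lets us replace the new existential blocks by finite disjunctions, in which their variables are chosen among the free variables. So (1) has a basic translation. Consequently, each test of rank $r+1$ has translations of rank $r$.

**The new program.** In each clause, substitute padding shapes $\bar t$ for the test variables in all ways. Replace its test $\theta$ by the conjunction of $\theta_{\bar t}$ and the membership CQs. Call the result $P'$.

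The padding symbols do not occur in $P$, so induction on derivations gives $P'(A)=P(\hat A)$. Hence $P'$ is polynomial, and it is nonrecursive if $P$ is. Finally, there are homomorphisms
$$\Phi(A)\to\Phi(\hat A)\to P(\hat A)|_{\mathcal Q}\to\Psi(\hat A)\to\Psi(A).$$
The first extends the inclusion $A\subseteq\hat A$, and the last extends the homomorphism $\hat A\to A$. All four fix $A$. Thus $P'$ lies between $\Phi$ and $\Psi$. □

## Proof of Proposition 3

(a) The type of $(A,\bar a)$ is determined by the set of structures $A[S]$ with $|S|\le s$, each marked with the entries of $\bar a$ that it contains. Up to isomorphism, there are finitely many such sets for each length.

Let $(A,\bar a)$ have type $\tau$. Form $A_\tau$ from disjoint copies of these $A[S]$ by identifying all copies of each $a_i$. By definition, $\tau\le_s\mathrm{tp}_B(\bar b)$ iff $(A_\tau,\bar a)$ maps homomorphically to $(B,\bar b)$. Let $\tau^+$ be the CQ expressing this. The pair $(A_\tau,\bar a)$ satisfies $\tau^+$ and maps to $(A,\bar a)$, so its type is exactly $\tau$.

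(b) For equalities, take $S$ to be a singleton. The statement about subtuples is immediate. For a CQ, take $S$ to be the image of a satisfying assignment.

(c) By (b), both maps are injective. Let $S\subseteq C$ with $|S|\le s$. Use the identity on $S\cap A$. On $S\cap B$, use the homomorphism given by $(B,\bar b)\le_s(A,\bar a)$. These maps agree on common elements, and every fact of $C$ comes from $A$ or from $B$. This proves (F) for $A$, and the case of $B$ is symmetric.

(d) By (b), the map $e$ preserves all tests. The claim follows by induction on derivations. □

## Proof of Proposition 4

We use the following theorem of Bárány, Gottlob, and Otto (2014): *if a sentence of the guarded fragment has a model that falsifies a union $q$ of Boolean CQs, then it has a finite model that falsifies $q$.*

Let $s\ge1$ bound the number of variables in the CQs of $P$. Let $p$ be a polynomial of degree $d$ with $|P(A)|\le p(|A|)$.

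**Claim 2.** *Every fact of $P(A)$ involves at most $d$ distinct elements of $A$.*

*Proof.* Let $A_m$ have universe $A\times\{1,\dots,m\}$, and let a fact hold in $A_m$ iff its projection holds in $A$. Every map of the form $a\mapsto(a,i_a)$ is faithful, since the projection inverts it. By Proposition 3(d), a fact with $j$ distinct elements yields $m^j$ distinct facts of $P(A_m)$. Thus $m^j\le p(m|A|)$ for all $m$, and so $j\le d$. □

Hence there is a number $k$ such that every clause application, on any structure, involves at most $k$ elements.

Fix a global type $\tau_0$. Consider the types $\tau$ of repetition-free tuples of length at most $k$ whose global type is $\tau_0$. Introduce a symbol $\mathsf G_\tau$ for each, reading $\mathsf G_{\tau_0}$ as true. Let $\Gamma$ consist of the universal closures of
$$\mathsf G_\tau(\bar x)\to\tau^+(\bar x),\qquad \mathsf G_\tau(\bar x)\to\mathsf G_{\tau|\bar y}(\bar y),\qquad \mathsf G_{\tau|\bar y}(\bar y)\to\exists\bar z\,\mathsf G_\tau(\bar x).$$
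Here $\bar y$ ranges over the repetition-free tuples of variables from $\bar x$, and $\bar z$ lists the remaining variables. These sentences become guarded once the quantifiers of each $\tau^+$ are guarded by a fresh atom. Let $q$ be the disjunction of all sentences
$$\exists\bar x\,\big(\mathsf G_\tau(\bar x)\wedge\sigma^+(\bar x)\big),$$
where $\sigma$ is any type of the same length as $\tau$ with $\sigma\not\le_s\tau$.

There is a model of $\Gamma\wedge\neg q$. To build it, start from a structure of global type $\tau_0$. Whenever a tuple has type $\tau|\bar y$, amalgamate along it a structure that realizes $\tau$. Schedule these steps so that every requirement is eventually met.

By Proposition 3(c), the type of a tuple never changes. In the union of the chain, interpret $\mathsf G_\tau$ as the set of tuples of type $\tau$. Then $\Gamma$ holds. The query $q$ fails, because any match would lie in a finite stage and contradict Proposition 3(a).

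Let $K$ be a finite model of $\Gamma\wedge\neg q$, which we also regard as a $\mathcal D$-structure. Every tuple in $\mathsf G_\tau$ has type exactly $\tau$ in $K$. Indeed, $\Gamma$ gives one inequality, and $\neg q$ gives the other.

**Claim 3.** *Let $A$ have global type $\tau_0$, and let $F\in P(A)$. Let $\bar a$ be a repetition-free tuple of length at most $k$ that contains all elements of $F$. If $K\models\mathsf G_{\mathrm{tp}_A(\bar a)}(\bar b)$, then replacing $\bar a$ by $\bar b$ in $F$ gives a fact of $P(K)$.*

*Proof.* We use induction on the derivation of $F$. By the second kind of sentence in $\Gamma$, we may restrict $\bar a$ to the elements of $F$, and $\bar b$ accordingly. Extend $\bar a$ to a list $\bar a'$ of all elements in the last clause application. By the third kind of sentence, $\bar b$ extends to a tuple $\bar b'$ in $\mathsf G_{\mathrm{tp}_A(\bar a')}$.

The tuples $\bar a'$ and $\bar b'$ have the same type, so the test transfers to $K$. The body facts transfer by the induction hypothesis. The same clause therefore derives the required fact. □

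Every $\mathsf G_\tau$ is nonempty in $K$, as we see by taking $\bar y$ empty. Thus every shape derived on a structure of global type $\tau_0$ occurs in the finite set $P(K)$. There are finitely many global types, which proves the proposition. □

## Proof of Proposition 7

We use Ramsey's theorem and the theorem of Hales and Jewett (1963). For a finite nonempty set $T$, a *line* is a word $\ell\in(T\cup\{*\})^n$ with at least one $*$. Its *points* $\ell(t)$ are obtained by replacing every $*$ by the same $t\in T$. The Hales–Jewett theorem states that, for all $T$ and $c$, there is an $n$ such that every $c$-colouring of $T^n$ is constant on the points of some line.

We argue by induction on $s$, for all $c$ simultaneously.

**The case $s=0$.** Let $C$ have universe $\{1,\dots,N\}\times\mathrm{dom}(D)$, and let $\rho$ be the second projection. For each increasing map $\iota:B\to\{1,\dots,N\}$, put $e_\iota(b)=(\iota(b),\pi(b))$. The facts of $C$ are the images of the facts of $B$ under these maps. Each $e_\iota$ is $0$-faithful.

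Given a colouring of $C$, colour each set $\{i_1<\dots<i_r\}$ with $r\le k$ by the function
$$(d_1,\dots,d_r)\mapsto\text{the colour of }((i_1,d_1),\dots,(i_r,d_r)).$$
For large $N$, Ramsey's theorem gives $|B|$ numbers on whose subsets this function depends only on $r$. The corresponding $e_\iota$ is as required.

**From $s-1$ to $s$.** Let $m$ be the number of $s$-types of length at most $k$. Take $C_0$ and $\rho_0$ for $s-1$ and $(c+1)^m$ colours. Let $E$ be the set of $(s-1)$-faithful maps $e_0:B\to C_0$ with $\rho_0\circ e_0=\pi$.

A *picture* is a structure $M$ with a homomorphism $\lambda:M\to C_0$. A *task* is a pair $(\bar p,\sigma)$ such that, for some $e_0\in E$ and some nonempty increasing $\bar b$ of length at most $k$, we have $\bar p=e_0(\bar b)$ and $\sigma$ is the $s$-type of $\bar b$. A tuple of a picture *belongs* to this task if it has $s$-type $\sigma$ and $\lambda$-image $\bar p$.

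**Claim 4.** *For each picture $(M,\lambda)$ and each task, there is a picture $(M',\lambda')$ with the following property. For every $c$-colouring of the tuples of $M'$, some $s$-faithful $f:M\to M'$ with $\lambda'\circ f=\lambda$ sends all tuples of the task to tuples of one colour.*

*Proof.* Let the task be $(\bar p,\sigma)$, arising from $\bar b$. Let $T$ be the set of its tuples in $M$, which we may assume nonempty. Let $X_i$ be the set of $i$-th entries of tuples in $T$, and put $X=\bigcup_iX_i$. The $X_i$ are disjoint, because the entries of $\bar p$ are distinct.

Take $n$ from the Hales–Jewett theorem. For each line $\ell$, define an injective map $f_\ell$ on $M$ as follows.

- If $x\notin X$, then $f_\ell(x)$ is a fresh element $(\ell,x)$.
- If $x\in X_i$, then $f_\ell(x)\in X_i^n$. Its $j$-th coordinate is $x$ if $\ell_j=*$, and is the $i$-th entry of $\ell_j$ otherwise.

Let $M'$ consist of all elements and facts of all images $f_\ell(M)$. The equation $\lambda'(f_\ell(x))=\lambda(x)$ defines a homomorphism $M'\to C_0$.

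For $\bar t\in T$, the tuple $f_\ell(\bar t)$ depends only on the point $\ell(\bar t)$. A colouring of $M'$ thus induces one of $T^n$, and a monochromatic line gives the desired map. It remains to prove that each $f_\ell$ is $s$-faithful. We first establish the following:
$$f_\ell(\bar x)=f_{\ell'}(\bar x')\ \Longrightarrow\ \bar x\text{ and }\bar x'\text{ have the same }s\text{-type in }M.\tag{2}$$
This is clear if $\ell=\ell'$. Otherwise, corresponding entries of $\bar x$ and $\bar x'$ lie in the same $X_i$. If the lines have a common $*$-position, then $\bar x=\bar x'$. If not, inspect a $*$-position of each line. This shows that $\bar x$ and $\bar x'$ select the same positions from two tuples of $T$. Both of these tuples have type $\sigma$, so (2) follows.

Now fix $\ell$ and $S\subseteq M'$ with $|S|\le s$. For each line $\ell'$, put $S_{\ell'}=f_{\ell'}^{-1}(S)$. We verify (F) in two cases.

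*Case 1: $S\subseteq f_{\ell'}(M)$ for some $\ell'$.* Each fact of $M'[S]$ has at most $s$ distinct elements and is the image of a fact of $M$ under some $f_{\ell''}$. By (2), its preimage under $f_{\ell'}$ is also a fact. So $f_{\ell'}^{-1}$ is a homomorphism $M'[S]\to M[S_{\ell'}]$.

List $S\cap f_\ell(M)$ as $f_\ell(\bar x)=f_{\ell'}(\bar x')$. By (2), some homomorphism $M[S_{\ell'}]\to M$ sends $\bar x'$ to $\bar x$. The composition of the two homomorphisms satisfies (F).

*Case 2: otherwise.* Then $|S_{\ell'}|\le s-1$ for all $\ell'$. Fix $j$ with $\ell_j=*$. For each $\ell'$, we choose a homomorphism $h_{\ell'}:M[S_{\ell'}]\to M$ that sends every $x\in S_{\ell'}\cap X$ to the $j$-th coordinate of $f_{\ell'}(x)$.

If $\ell'_j=*$, take the inclusion. If $\ell'_j=\bar t\in T$, use
$$(C_0,\bar p)\le_{s-1}(B,\bar b)\le_{s-1}(M,\bar t).$$
This gives a homomorphism $C_0[\lambda(S_{\ell'})]\to M$ that sends each $p_i$ in its domain to $t_i$. Let $h_{\ell'}$ be its composition with $\lambda$.

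Images of different lines share only elements of the sets $X_i^n$. On these, all maps $h_{\ell'}\circ f_{\ell'}^{-1}$ equal the $j$-th projection. Every fact of $M'[S]$ comes from some $M[S_{\ell'}]$. The union of these maps is therefore a homomorphism $M'[S]\to M$, and it inverts $f_\ell$. □

Let $M_0$ be a disjoint union of copies of $B$, one for each $e_0\in E$, with $\lambda$ given by $e_0$ on that copy. Each copy is embedded $s$-faithfully, since folding all copies onto it inverts the embedding. Apply Claim 4 successively to all tasks. Let $(C,\lambda)$ be the last picture, and put $\rho=\rho_0\circ\lambda$.

Given a colouring of $C$, choose the maps of Claim 4 in reverse order, pulling the colouring back at each step. These maps preserve membership in tasks. Their composition is thus an $s$-faithful $f:M_0\to C$, commuting with $\lambda$, under which each task has a single colour.

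Colour each tuple $\bar p$ of $C_0$ by the partial function that sends $\sigma$ to the colour of the task $(\bar p,\sigma)$. This uses at most $(c+1)^m$ colours. Choose $e_0\in E$ for this colouring by the induction hypothesis. Let $e$ be the restriction of $f$ to the copy of $B$ indexed by $e_0$. Then $e$ is $s$-faithful and $\rho\circ e=\pi$.

Suppose that increasing tuples $\bar b$ and $\bar b'$ have the same $\pi$-image and the same $s$-type $\sigma$. They also have the same $(s-1)$-type, so $e_0(\bar b)$ and $e_0(\bar b')$ carry the same partial function. Its value at $\sigma$ is the colour of both $e(\bar b)$ and $e(\bar b')$. □

## Proof of Theorem 6

Let $P$ and $O^+=(\Sigma^+,\mathcal D,\mathcal Q)$ be as in the main text. Fix a database $D$.

**Claim 5.** $\Phi(D)\to[\![O^+]\!](D)$.

*Proof.* By induction on derivations, $\alpha(\bar a)\in P(D)$ implies that $O^+$ derives $[\alpha,\mathrm{tp}_D(\bar a)](\bar a)$. At each step, use (R2) with the actual type of the assignment.

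Order $\mathrm{dom}(D)$ arbitrarily, and let $o(\bar a)$ be the resulting order pattern of $\bar a$. Fix all constants, and send each functional term $t(\bar a)$ to $\langle t,\mathrm{tp}_D(\bar a),o(\bar a),\bar a\rangle$. By (R4), this maps $P(D)|_{\mathcal Q}$ into $[\![O^+]\!](D)$. Now compose with $\Phi(D)\to P(D)|_{\mathcal Q}$. □

A *witness* for $[\alpha,\tau](\bar a)$ consists of a structure $B$, a homomorphism $\pi:B\to D$ and a tuple $\bar b$ such that
$$\pi(\bar b)=\bar a,\qquad\mathrm{tp}_B(\bar b)=\tau,\qquad\alpha(\bar b)\in P(B).$$

**Claim 6.** *Every fact $[\alpha,\tau](\bar a)$ of $\mathrm{chase}(D,\Sigma^+)$ has a witness.*

*Proof.* We use induction on the chase. Consider an application of (R2), for a clause $(*)$ and a type $\tau$, with $\bar x$ assigned to $\bar a$. Since $D\models\tau^+(\bar a)$, Proposition 3(a) gives a pair $(B_0,\bar b)$ of type $\tau$ that maps to $(D,\bar a)$.

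Let $\bar b_i$ be the subtuple of $\bar b$ corresponding to $\bar x_i$. By induction, the $i$-th body fact has a witness. The tuple of that witness has the same type as $\bar b_i$ and the same image in $D$. Amalgamate these witnesses with $B_0$ along the $\bar b_i$, one at a time, to obtain a structure $B$. The homomorphisms to $D$ agree on identified elements, so they combine into one.

By Proposition 3(c), all inclusions are faithful. Hence $\bar b$ still has type $\tau$, and it satisfies $\theta$. By Proposition 3(d), each $\alpha_i(\bar b_i)$ with $i\ge1$ lies in $P(B)$. Thus $\alpha_0(\bar b_0)\in P(B)$, which gives the required witness. □

**Claim 7.** $[\![O^+]\!](D)\to\Psi(D)$.

*Proof.* Group the applications of (R4) by the global type of their label $\tau$. Facts produced by different groups share no nulls, because the label of a null determines the global type. It therefore suffices to map the facts of one group into $\Psi(D)$ while fixing constants.

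For each application in the group, given by $\alpha,\tau,o$ and $\bar a$, choose a separate witness for $[\alpha,\tau](\bar a)$. Let $B$ be their disjoint union, with the combined homomorphism $\pi:B\to D$. This is an iterated amalgam along the empty tuple, so all inclusions are faithful. Since the witnesses are disjoint, we can order $B$ so that each witness tuple has its prescribed order pattern $o$.

Let $k\ge1$ bound the number of variables in the shapes of $P$. For $r\le k$, let $\mathcal T_r$ be the finite set of terms obtained from arguments of these shapes by replacing their variables with variables among $v_1,\dots,v_r$. Let $c$ be the total number, over all $r\le k$, of partial functions from $\mathcal T_r$ to the elements of $\Psi(D)$. This number is finite because $\Psi(D)$ is finite.

Take $C$ and $\rho$ from Proposition 7. We have $P(C)|_{\mathcal Q}\to_C\Psi(C)$, and $\Psi$ preserves homomorphisms. Hence there is a homomorphism
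$$h:P(C)|_{\mathcal Q}\to\Psi(D)$$
that agrees with $\rho$ on elements of $C$. Colour each $r$-tuple $\bar u$ of $C$ by the partial function $t\mapsto h(t(\bar u))$ on $\mathcal T_r$. Let $e:B\to C$ be the faithful map that Proposition 7 gives for this colouring.

Every occurrence of a null $\langle t,\sigma,o',\bar a'\rangle$ in the group corresponds to a subtuple $\bar b'$ of a witness tuple. This subtuple has type $\sigma$, order pattern $o'$ and $\pi$-image $\bar a'$. Put
$$g(\langle t,\sigma,o',\bar a'\rangle)=h\big(t(e(\bar b'))\big).$$
The right-hand side is defined by Proposition 3(d).

It is also independent of the occurrence. Indeed, list the distinct entries of two such subtuples in increasing order. The two lists have the same type and the same $\pi$-image, so their $e$-images have the same colour. Since the order patterns agree, the subtuples are recovered from the lists by the same selection of positions. The two values are therefore equal.

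Let $g$ fix all constants. Consider an application of (R4) with shape $\alpha=\mathsf R(t_1(\bar v_1),\dots,t_n(\bar v_n))$ and witness tuple $\bar b$. Since $\rho\circ e=\pi$, the $g$-image of the fact it produces is
$$\mathsf R\big(h(t_1(e(\bar b_1))),\dots,h(t_n(e(\bar b_n)))\big)=h\big(\alpha(e(\bar b))\big).$$
We have $\alpha(\bar b)\in P(B)$, and hence $\alpha(e(\bar b))\in P(C)$. So this image belongs to $\Psi(D)$. □

Claims 5 and 7 prove Theorem 6, and with it Theorem 5. □

## Proof of Theorem 9

We use three known facts.

- For a suitable function $j(n)\le n$, the existence of a $j(n)$-clique in an $n$-vertex graph has no monotone circuits of polynomial size (Razborov 1985a).
- The existence of a perfect matching in a bipartite graph has no monotone circuits of polynomial size (Razborov 1985b).
- Every polynomial-time property of nonempty binary words is expressed by a constant-free Datalog program, when words are given by relations $\mathsf{First},\mathsf{Next},\mathsf{Last},\mathsf{One},\mathsf{Zero}$ on their positions. This is the standard simulation of Turing machines; see (Dantsin et al. 2001).

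Consider first a negation-free ontology with finite chase, on databases over $n$ fixed constants. Every such chase is contained in the chase of the full database, which has polynomial size. So it is the least fixed point of polynomially many ground Horn clauses, and it is reached in polynomially many rounds. Whether $\mathsf{Goal}$ is derived is therefore computed by a monotone circuit of polynomial size. It suffices to show that $O_1$ and $O_2$ have the stated properties and admit no such circuits.

(a) The nulls of $O_1$ correspond to the sequences $(p_0,x_1,p_1,\dots,x_j,p_j)$ such that:

- $p_0,\dots,p_j$ is a $\mathsf{Succ}$-walk starting in $\mathsf{Min}$;
- each $x_i$ lies in $\mathsf V$ and has no loop;
- $\mathsf E(x_i,x_l)$ holds whenever $i<l$.

The $x_i$ are necessarily distinct, so the chase is finite.

The fact $\mathsf{Goal}$ is derived iff there is a loop, or some such sequence has $p_j\in\mathsf{Max}$. Because of the first alternative, the absence of loops can be dropped from the second. The condition is then preserved under homomorphisms. On a loop-free graph, with $\mathsf{Succ}$ a path of length $j$ from $\mathsf{Min}$ to $\mathsf{Max}$, it expresses the existence of a $j$-clique. This proves (a).

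(b) Let $f(w)=1$ iff $w$ is a square matrix, read row by row, whose bipartite graph has a perfect matching. Let $\Pi$ be a Datalog program that derives $\mathsf{Acc}$ on a word $w$ iff $f(w)=1$. The ontology $O_2$ has $\mathcal D=\{\mathsf{Min},\mathsf{Succ},\mathsf{Max},\mathsf{Bit}\}$. It consists of $\Pi$ and the following rules:
$$\begin{aligned}
\mathsf{Min}(x)\wedge\mathsf{Min}(y)&\to\mathsf{Same}(x,y)\wedge\mathsf{First}(x)\\
\mathsf{Same}(x,y)\wedge\mathsf{Succ}(x,x')\wedge\mathsf{Succ}(y,y')&\to\mathsf{Same}(x',y')\wedge\mathsf{Next}(x,x')\\
\mathsf{Same}(x,y)\wedge\mathsf{Succ}(y,z)&\to\mathsf{Less}(x,z)\\
\mathsf{Less}(x,y)\wedge\mathsf{Succ}(y,z)&\to\mathsf{Less}(x,z)\\
\mathsf{Same}(x,x)\wedge\mathsf{Max}(x)&\to\mathsf{Last}(x)\\
\mathsf{Same}(x,y)\wedge\mathsf{Bit}(y)&\to\mathsf{One}(x)\\
\mathsf{Same}(x,x)\wedge\neg\mathsf{One}(x)&\to\mathsf{Zero}(x)\\
\mathsf{Acc}\wedge\mathsf{Last}(x)&\to\mathsf{Goal}\\
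\mathsf{Less}(x,x)&\to\mathsf{Goal}\\
\mathsf{Max}(x)\wedge\mathsf{Less}(x,y)&\to\mathsf{Goal}.
\end{aligned}$$
These rules are stratified and have no existential variables, so the chase is polynomial.

Say that $x$ has *level* $i$ if a $\mathsf{Succ}$-walk of length $i$ leads from $\mathsf{Min}$ to $x$. Then $\mathsf{Same}(x,y)$ says that $x$ and $y$ share a level. Likewise, $\mathsf{Less}(x,y)$ says that some level of $x$ is smaller than some level of $y$. Call $D$ *irregular* if one of the last two rules fires, and *regular* otherwise. Homomorphisms preserve levels and irregularity.

In a regular database, each element has at most one level. If no $\mathsf{Max}$-element has a level, then $\mathsf{Goal}$ is not derived. Otherwise, the levels are $0,\dots,n$ for some $n$, and all $\mathsf{Last}$-elements have level $n$. Let $w(D)$ be the word whose $i$-th bit is $1$ iff some element of level $i$ lies in $\mathsf{Bit}$.

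The derived input of $\Pi$ maps to the word structure of $w(D)$ by levels. The word structure maps back along a walk from $\mathsf{Min}$ to $\mathsf{Max}$. Since $\Pi$ is positive, $\mathsf{Goal}$ is derived iff $f(w(D))=1$.

If this database maps homomorphically to a regular database $D'$, then $w(D)$ and $w(D')$ have equal length, and $w(D)\le w(D')$ bitwise. As $f$ is monotone, $[\![O_2]\!]$ preserves homomorphisms. Finally, on a $\mathsf{Succ}$-path from $\mathsf{Min}$ to $\mathsf{Max}$, with the $\mathsf{Bit}$-facts as input, $O_2$ computes $f$. This proves (b). □
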